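\documentclass{amsart}

\usepackage{algorithm, algorithmic, amssymb, bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rational}{\mathbb{Q}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\REC}{\mathtt{REC}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\RP}{\mathrm{RP}}

\begin{document}

\title[Recognizing Algebraic Numbers Is NP-Complete]{Recognizing Algebraic Numbers from Empirical Data Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 11Y16, 68Q17; Secondary 11J68, 11H06}
\keywords{Integer relation, minimal polynomial, empirical data, NP-completeness}

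\begin{abstract}
A standard use of PSLQ and LLL is to recover an algebraic number of degree at most $d$ and height at most $H$ from an approximation. Put $n=d+1$. Bailey's estimate asks for at least $n\log H$ bits, while the polynomial time algorithm of Kannan, Lenstra and Lov\'asz asks for about twice as many, plus $O(d^2)$. If fewer bits already determine the number, can it always be recovered efficiently?

We show that it cannot, unless $\NP=\RP$. First, for every fixed $H\ge 10^8$ it is NP-complete to decide whether an interval contains such a number, even if its radius is at most $(40/H)^{2n}$. Secondly, we locate the threshold. With at least $cn\log(nH)$ bits, and with $d$ and $H$ in the input, the problem is NP-complete for every $c<2$ and lies in $\NP\cap\coNP$ for every $c\ge2$. Further, for $c<2$, finding the number while overshooting its height by a factor $\gamma$ is at least as hard as approximating, within $2\gamma$ in the maximum norm, the shortest vector of an arbitrary lattice of dimension proportional to $d$. All hardness results concern the worst case.
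\end{abstract}

\maketitle

\section{Introduction}

The \emph{height} of an algebraic number is the largest absolute value of a coefficient of its minimal polynomial in $\integer[x]$. For a number $\alpha$ of degree at most $d$, these coefficients form an integer relation for the vector $(1,\alpha,\cdots,\alpha^d)$ of dimension $n=d+1$. Blum asked whether the relation can be inferred from an approximation of $\alpha$ and a bound $H$ on its height. Kannan, Lenstra and Lov\'asz \cite{KLL} did this in polynomial time with the LLL algorithm \cite{LLL}. The task has since become a principal application of the integer relation algorithms HJLS \cite{HJLS} and PSLQ \cite{FBA}; see \cite{BBKL} for some very large computations.

However, digits can be expensive, and one wants to know how many are needed. Three amounts of precision appear in the literature. Bailey's estimate \cite{Bailey}, based on counting, is $n\log H$ bits. The gap bound given by Liouville's inequality certifies a candidate polynomial from $2d\log H+O(d\log d)$ bits. The guarantee of \cite{KLL} needs about $d^2/2$ bits more than that.

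Qin, Feng, Chen and Zhang \cite{QFCZ} proposed running PSLQ at the second precision, and Feng, Chen and Wu \cite{FCW} developed a general error control for PSLQ with inexact input. Both analyses validate the output provided that its coefficients are within the expected bound, whereas PSLQ is only known to meet that bound up to an exponential factor. In the experiments of \cite{FCW} with degrees $20$ and $49$, PSLQ failed with the $82$ and $450$ decimal digits of Bailey's estimate, and succeeded with about $98$ and $502$. One may therefore ask whether a better algorithm could recover the number as soon as the data determine it.

We know of no earlier hardness result for this problem. For vectors with freely chosen entries, finding short integer relations and good simultaneous approximations is hard, by work of van Emde Boas \cite{vEB}, Lagarias \cite{Lagarias}, and R\"ossner and Seifert \cite{RS}. Those reductions do not apply here, for two reasons. All entries of our vector are powers of one number, and the relation must be an irreducible polynomial. Hardness for another structured family, ideal lattices, was recently obtained by Martin \cite{Martin}.

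Firstly, we prove that for every fixed $H\ge10^8$ it is NP-complete to decide whether the data fit some algebraic number of degree at most $d$ and height at most $H$, even with $2n\log(H/40)$ bits. Unless $\NP=\RP$, the number cannot always be found in polynomial time even when it is promised to exist and be unique (Theorem \ref{thm:fixed}). Secondly, we show that the factor $2$ is the exact threshold. With at least $cn\log(nH)$ bits the problem is NP-complete for $c<2$ and is in $\NP\cap\coNP$ for $c\ge2$. For heights $H\ge2^{d^2}$ it passes at $c=2$ from NP-complete to polynomial time (Theorem \ref{thm:main}). Thirdly, for $c<2$ we reduce the approximate shortest vector problem in arbitrary lattices to the recovery of an algebraic number with a relaxed height bound. The degree is linear in the dimension, and the approximation factor in the maximum norm only doubles (Theorem \ref{thm:svp}).

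The reductions rest on an exact description of all polynomials of bounded degree and height that nearly vanish at certain points close to $1/T$, where $T$ is an integer. The starting point is the trinomial $1-Tx-x^N$. Polynomials of this shape were used by Bombieri \cite{Bombieri}, and by Bugeaud and Mignotte \cite{BM}, to produce very close algebraic numbers. Our bound on carries is of a kind familiar from expansions in a Pisot base \cite{Frougny}. To obtain irreducibility we combine Eisenstein's criterion with one round of the lift-and-project method of \cite{LS,BCC}. The upper bounds are short consequences of \cite{KLL} and \cite{AR}. A threshold with a similar factor $2$ was found for a different problem, phaseless interpolation, in \cite{PS}.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$. For a polynomial or a vector $f$, we write $\norm{f}$ for the maximum norm of its coefficients, and $\norm{f}_1$, $\norm{f}_2$ for the other usual norms. The coefficient of $x^j$ in $f$ is $[x^j]f$. Minimal polynomials are primitive elements of $\integer[x]$, defined up to sign. We always put $n=d+1$.

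An \emph{instance} is a tuple $(\bar\alpha,\varepsilon,d,H)$. Here $\bar\alpha$ and $\varepsilon>0$ are rational numbers with $\abs{\bar\alpha}+\varepsilon\le1$, and $d,H$ are positive integers, with $d$ written in unary. (Inversion preserves degree and height, so it is customary to work in $[-1,1]$.) A \emph{solution} is a real algebraic number $\alpha$ of degree at most $d$ and height at most $H$ with $\abs{\alpha-\bar\alpha}\le\varepsilon$. The problem $\REC$ asks whether a solution exists. For a rational number $c>0$, the problem $\REC_c$ is its restriction to instances with
\begin{equation}\label{eq:c}
\varepsilon\le(nH)^{-cn}.
\end{equation}
Such data have at least $c$ times as many digits as Bailey's estimate asks for.

Given a polynomial, one can factor it in polynomial time \cite{LLL}, and test each factor for a root in $[\bar\alpha-\varepsilon,\bar\alpha+\varepsilon]$ by Sturm's theorem. In particular, $\REC$ and $\REC_c$ belong to NP. We recall the other results that we need.

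\begin{lemma}[{\cite[Proposition 1.6]{KLL}}]\label{lem:gap}
Let $\abs{\alpha}\le1$ have minimal polynomial $P$ of degree at most $d$. If $Q\in\integer[x]$ has degree at most $d$ and $Q(\alpha)\ne0$, then
\[
\abs{Q(\alpha)}\ge d^{-1}\norm{P}_2^{-d}\norm{Q}_2^{1-d}.
\]
\end{lemma}

\begin{theorem}[{\cite[Theorem 1.19]{KLL}}]\label{thm:kll}
If an instance has a solution and
\[
\varepsilon^{-1}\ge24d\cdot2^{d^2/2}\,n^{(3d+4)/2}H^{2d},
\]
then the minimal polynomial of the solution can be computed in polynomial time.
\end{theorem}

\begin{theorem}[{\cite{AR}}]\label{thm:ar}
There are a constant $C_0\ge1$ and a polynomial time verifier with the following property. Let $\Lambda\subset\rational^s$ be a lattice whose shortest nonzero vector has Euclidean length $\lambda_1$, and let $\rho>0$ be rational. Given a basis of $\Lambda$ and $\rho$, the verifier accepts some certificate if $\lambda_1>C_0\sqrt{s}\,\rho$, and accepts none if $\lambda_1\le\rho$.
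\end{theorem}

Here $\Lambda$ need not have full rank, since long orthogonal vectors can be adjoined to it.

\begin{theorem}[{\cite{VV}}]\label{thm:vv}
If a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\NP=\RP$.
\end{theorem}

\begin{theorem}[{\cite{Dinur}}]\label{thm:dinur}
For some $a>0$, it is NP-hard to approximate the least maximum norm of a nonzero vector of a lattice in $\integer^s$ within a factor $s^{a/\log\log s}$.
\end{theorem}

\section{The Embedding Algorithm}\label{sec:embed}

In this section we turn a system of linear conditions on integers into a single real number. The system is described by positive integers $k<\ell$, $w$, $G$ and a polynomial $Z\in\integer[x]$ such that
\begin{equation}\label{eq:Z}
\deg Z\le\ell,\qquad Z(0)=0,\qquad \sum_{i=j}^{j+k}\abs{[x^i]Z}\le w\quad\text{for all }j\ge0.
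\end{equation}
The last condition gives $\norm{ZU}\le w\norm{U}$ whenever $\deg U\le k$.

For $U=u_0+u_1x+\cdots+u_kx^k\in\integer[x]$, let $S_U$ be the sum of the terms of $ZU$ of degree less than $\ell$, and let $\nu(U)=\max\{\norm{U},\norm{S_U}\}$. We call $U$ \emph{admissible} if
\begin{equation}\label{eq:adm}
u_0>0,\qquad \nu(U)\le G,\qquad [x^\ell]ZU=0.
\end{equation}
The size of the instance is set by integers $d,T,H$ with
\begin{equation}\label{eq:par}
d\ge k+\ell+1,\quad 4\mid T,\quad T\ge100wG^2,\quad (T+2)G\le H\le T\bigl(G+\tfrac12\bigr).
\end{equation}
We put
\[
M=d-\ell,\qquad N=d-k,\qquad \theta=T^{-(2d-k)}=T^{-(M+N+\ell)}.
\]
Note that $M>k\ge1$, $N>\ell\ge2$ and $M+N>d$.

\begin{algorithm}[H]
\caption{(\texttt{Embed})}\label{algo:embed}
\begin{algorithmic}[1]
\REQUIRE $k,\ell,w,G,Z$ as in \eqref{eq:Z}, and $d,T,H$ as in \eqref{eq:par}.
\ENSURE An instance $(\bar\alpha,\varepsilon,d,H)$.
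\STATE Set $L:=1-Tx$, $F:=L-x^N$ and $\Phi:=F+x^MLZ$.
\STATE Set $\varepsilon:=\theta/(10H)$.
\STATE By bisection of $I=[(1-2T^{-N})/T,\,1/T]$, compute a rational number $\bar\alpha$ within $\varepsilon/2$ of a root $\xi\in I$ of $\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:xi}
The polynomial $\Phi$ has opposite signs at the ends of $I$. Every root $\xi\in I$ satisfies
\begin{gather}
0.999\,T^{-j}\le\xi^j\le T^{-j}\quad(0\le j\le2d),\label{eq:xi1}\\
0.99\,\theta\le\xi^dL(\xi)\le1.01\,\theta,\qquad \abs{F(\xi)}\le2wT^{-M-N-1}.\label{eq:xi2}
\end{gather}
\end{lemma}

\begin{proof}
On $I$ we have $\abs{Z(x)}\le w/(T-1)\le1/99$, and so $\abs{x^MZ(x)}\le10^{-5}$. Write $\Phi=L\cdot(1+x^MZ)-x^N$. At the left end of $I$ we have $L=2T^{-N}$, so $\Phi>0$. At the right end $L=0$, so $\Phi<0$.

Since $d=N+k<2N$ and $N\ge3$, for $j\le2d$ we get
\[
1\ge(T\xi)^j\ge1-8NT^{-N}\ge0.999.
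\]
This is \eqref{eq:xi1}. The equation $\Phi(\xi)=0$ gives
\[
L(\xi)=\frac{\xi^N}{1+\xi^MZ(\xi)},\qquad F(\xi)=-\xi^ML(\xi)Z(\xi).
\]
As $\theta=T^{-(d+N)}$, the estimates \eqref{eq:xi2} follow.
\end{proof}

Thus Algorithm \ref{algo:embed} is well defined, and its running time is polynomial in $d$ and $\log H$. Its analysis uses the identity
\begin{equation}\label{eq:id}
FU+x^MLS=\Phi U+x^ML\cdot(S-ZU),
\end{equation}
which holds for all polynomials $U$ and $S$.

\subsection{The Approximate Relations for the Powers of $\xi$}

The key step is that every sufficiently good approximate integer relation for $(1,\xi,\cdots,\xi^d)$ with coefficients bounded by $H$ is determined by $k+1$ small integers, however large $d$ is.

\begin{lemma}\label{lem:rigid}
Let $P\in\integer[x]$ satisfy $\deg P\le d$, $\norm{P}\le H$ and $\abs{P(\xi)}\le\theta/2$. Then
\[
P=FU+x^MLS_U
\]
for some $U\in\integer[x]$ with $\deg U\le k$, $\nu(U)\le G$ and $[x^\ell]ZU=0$.
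\end{lemma}

\begin{proof}
Since $F(0)=1$, the power series $R=P/F=\sum_{j\ge0}r_jx^j$ has integer coefficients. With $p_j=[x^j]P$, and $r_j=0$ for $j<0$, they satisfy
\begin{equation}\label{eq:rec}
r_j=p_j+Tr_{j-1}+r_{j-N}.
\end{equation}

First, we show by induction that $\abs{r_j}\le G$ for $0\le j\le M+N$. Suppose that this holds for all indices less than $j$, and put $R_j=\sum_{i<j}r_ix^i$. The polynomial $P-FR_j=F\cdot(R-R_j)$ is congruent to $r_jx^j$ modulo $x^{j+1}$. Its terms of degree greater than $j$ are those of $P+x^NR_j$, because $\deg(LR_j)\le j$. Hence
\[
P-FR_j=x^j(r_j+xE_j),\qquad \norm{E_j}\le H+G.
\]
We evaluate at $\xi$, using Lemma \ref{lem:xi} and $\abs{R_j(\xi)}\le2G$:
\[
\begin{split}
\abs{r_j}&\le\xi^{-j}\bigl(\abs{P(\xi)}+\abs{F(\xi)}\,\abs{R_j(\xi)}\bigr)+\frac{H+G}{T-1}\\
&\le2T^{M+N}\Bigl(\frac{\theta}{2}+4wGT^{-M-N-1}\Bigr)+\frac{T(G+\frac12)+G}{T-1}\\
&=T^{-\ell}+\frac{8wG}{T}+G+\frac12+\frac{2G+\frac12}{T-1}<G+1.
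\end{split}
\]
As $r_j$ is an integer, $\abs{r_j}\le G$.

Next, let $d<j\le M+N$. Then $p_j=0$, and \eqref{eq:rec} gives
\[
T\abs{r_{j-1}}=\abs{r_j-r_{j-N}}\le2G<T.
\]
So $r_{j-1}=0$ and $r_j=r_{j-N}$. The first equality shows that $r_j=0$ for $d\le j<M+N$. The second then shows that $r_i=0$ for $k<i<M$. Therefore
\[
R\equiv U+x^MS\pmod{x^{d+1}},
\]
where $\deg U\le k$, $\deg S<\ell$, and $\norm{U},\norm{S}\le G$. Multiplying by $F$ and using $M+N>d$, we obtain $P\equiv FU+x^MLS\pmod{x^{d+1}}$. Both sides have degree at most $d$, so they are equal.

Finally, put $D=S-ZU$, so that $\norm{D}\le2wG$. By \eqref{eq:id},
\[
P(\xi)=\xi^ML(\xi)D(\xi).
\]
Suppose that $D$ has a nonzero term of degree at most $\ell$. Its lowest term then dominates:
\[
\abs{D(\xi)}\ge\xi^\ell\Bigl(1-\frac{2wG}{T-1}\Bigr)\ge0.97\,\xi^\ell.
\]
This gives $\abs{P(\xi)}\ge0.97\,\xi^dL(\xi)>\theta/2$, a contradiction. Hence $x^{\ell+1}$ divides $D$, which means that $S=S_U$ and $[x^\ell]ZU=0$.
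\end{proof}

\subsection{Roots and Irreducibility}

For an admissible $U$ we write
\begin{equation}\label{eq:PU}
P_U=FU+x^MLS_U=L\cdot(U+x^MS_U)-x^NU.
\end{equation}

\begin{lemma}\label{lem:root}
Let $U$ be admissible. Then $\norm{P_U}\le(T+2)\nu(U)\le H$. Moreover, $P_U$ has exactly one root $\alpha_U$ in $[0,2/T]$, and $\abs{\alpha_U-\xi}\le\varepsilon/2$.
\end{lemma}

\begin{proof}
Since $M>k$, we have $\norm{U+x^MS_U}=\nu(U)$, and the first claim follows from \eqref{eq:PU}. The coefficient of $x$ in $P_U$ is $u_1-Tu_0\le G-T$. Also $H\le\frac32TG$. So for $0\le x\le2/T$,
\begin{equation}\label{eq:der}
P_U'(x)\le G-T+H\bigl((1-x)^{-2}-1\bigr)\le G-T+\frac{5H}{T}\le-\frac T2.
\end{equation}
The polynomial $S_U-ZU$ is divisible by $x^{\ell+1}$, and its coefficients are at most $wG$ in absolute value. By \eqref{eq:id} and \eqref{eq:xi2},
\begin{equation}\label{eq:val}
\abs{P_U(\xi)}\le\xi^dL(\xi)\,\frac{wG}{T-1}\le\frac{1.1\,wG\theta}{T}.
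\end{equation}
From $T^2\ge100wG^2T\ge66wGH$ we get
\[
\frac{\abs{P_U(\xi)}}{T/2}\le\frac{2.2\,wG\theta}{T^2}\le\frac{\theta}{30H}<\frac\varepsilon2.
\]
The interval $[\xi-\varepsilon/2,\xi+\varepsilon/2]$ lies in $[0,2/T]$. By \eqref{eq:der} it contains a root of $P_U$, and there is no other root in $[0,2/T]$.
\end{proof}

A factor of a polynomial can have larger coefficients than the polynomial itself. So Lemma \ref{lem:root} does not yet bound the height of $\alpha_U$ by $H$. We obtain that bound from the congruences
\begin{equation}\label{eq:parity}
Z\equiv x^{\ell-k}\pmod2,\qquad U\equiv1\pmod2,\qquad u_k\equiv2\pmod4.
\end{equation}

\begin{lemma}\label{lem:irr}
If $U$ is admissible and \eqref{eq:parity} holds, then $P_U$ has degree $d$ and is irreducible over $\rational$.
\end{lemma}

\begin{proof}
Modulo $2$ we have $L\equiv1$ and $x^MS_U\equiv x^{M+\ell-k}=x^N$. Hence $P_U\equiv1\pmod 2$ by \eqref{eq:PU}. Further,
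\[
[x^d]P_U=-u_k-T\,[x^{\ell-1}]S_U\equiv2\pmod4.
\]
So $x^dP_U(1/x)$ has degree $d$ and satisfies Eisenstein's criterion at $2$.
\end{proof}

We can now describe the solutions of the instance.

\begin{theorem}\label{thm:embed}
The output of Algorithm \ref{algo:embed} satisfies $\varepsilon\le T^{-(2d-k)}$ and has the following properties.
\begin{enumerate}
\item Every solution equals $\alpha_U$ for an admissible $U$, and $U$ can be computed from the minimal polynomial of the solution in polynomial time.
\item If $U$ is admissible and \eqref{eq:parity} holds, then $\alpha_U$ is a solution of degree $d$ and height at most $(T+2)\nu(U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha$ be a solution. Then $\abs{\alpha-\xi}\le3\varepsilon/2$, so $0<\alpha<2/T$. Since $\alpha\ne0$, we may choose its minimal polynomial $P$ with $P(0)>0$. On $[0,2/T]$ we have $\abs{P'}\le2H$, and therefore
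\[
\abs{P(\xi)}\le3H\varepsilon=0.3\,\theta.
\]
Lemma \ref{lem:rigid} applies and gives a polynomial $U$ with $u_0=P(0)>0$. So $U$ is admissible, $P=P_U$, and $\alpha=\alpha_U$ by Lemma \ref{lem:root}. As $M,N>k$, we recover $U$ from $U\equiv P/L\pmod{x^{k+1}}$. This proves (1). Part (2) follows from Lemmas \ref{lem:root} and \ref{lem:irr}, since the minimal polynomial of $\alpha_U$ is then the primitive part of $P_U$.
\end{proof}

\section{Recognition with Empirical Data}\label{sec:hard}

\subsection{NP-Completeness for a Fixed Height}

To use \eqref{eq:parity}, we need a hard system of inequalities that has a solution in even integers whenever it has an integer solution. The next lemma provides one. Its proof is in Appendix \ref{app:sat}.

\begin{lemma}\label{lem:sat}
From a 3-CNF formula $\varphi$ one can compute in polynomial time integer linear forms $f_t(\bm u)=\sum_{i=0}^{k-1}a_{t,i}u_i$, $1\le t\le m$, with
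\[
\sum_i\abs{a_{t,i}}\le4,\qquad \abs{a_{t,0}}\le2,\qquad \abs{a_{t,i}}\le1\quad(i\ge1),
\]
such that $\mathcal S=\{\bm u\in\integer^k: u_0=1,\ f_t(\bm u)\le0\text{ for all }t\}$ has these properties.
\begin{enumerate}
\item Every $\bm u\in\mathcal S$ lies in $\{0,1,2\}^k$ and yields a satisfying assignment of $\varphi$ in polynomial time.
\item If $\varphi$ is satisfiable, then some $\bm u\in\mathcal S$ has $u_1,\cdots,u_{k-1}$ all even.
\item If $\varphi$ has exactly one satisfying assignment, then $\mathcal S$ has exactly one element.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:reduce}
From a 3-CNF formula $\varphi$ one can compute integers $k<\ell$, bounded by a polynomial in its size, with the following property. For all $d\ge k+\ell+1$ and $H\ge10^8$, one can compute, in time polynomial in the size of $\varphi$, $d$ and $\log H$, an instance $(\bar\alpha,\varepsilon,d,H)$ with
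\begin{equation}\label{eq:eps}
\varepsilon\le(H/37)^{-(2d-k)}.
\end{equation}
It has a solution if and only if $\varphi$ is satisfiable, and exactly one solution if $\varphi$ is uniquely satisfiable. The minimal polynomial of any solution yields a satisfying assignment in polynomial time.
\end{lemma}

\begin{proof}
Take $k$ and $f_1,\cdots,f_m$ from Lemma \ref{lem:sat}, and put $A_t=\sum_{i=0}^{k-1}a_{t,i}x^{k-i}$. Define
\[
B_0=6,\qquad B_t=6+2A_t\quad(1\le t\le m),\qquad B_{m+1}=-1+6x^k,
\]
and
\[
Z=\sum_{t=0}^{m+1}x^{1+(2k+1)t}B_t,\qquad \ell=1+(2k+1)(m+1)+k,\qquad G=36.
\]
Each $B_t$ has degree at most $k$ and $\norm{B_t}_1\le14$. Any $k+1$ consecutive coefficients of $Z$ meet at most one of these blocks. So \eqref{eq:Z} holds with $w=14$. Also $Z\equiv x^{\ell-k}\pmod2$. For $\deg U\le k$, the products $B_tU$ occupy disjoint ranges of degrees in $ZU$.

We claim that $U$ is admissible if and only if $u_k=6$ and $\bm u=(u_0,\cdots,u_{k-1})\in\mathcal S$.

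Let $U$ be admissible. The block $B_0U$ gives $\abs{u_k}\le6$. The condition $[x^\ell]ZU=0$ reads $u_k=6u_0$. As $u_0>0$, we get $u_0=1$ and $u_k=6$. For $1\le t\le m$ we then have
\[
36\ge[x^k]B_tU=36+2f_t(\bm u),
\]
so $\bm u\in\mathcal S$.

Conversely, let $U=U_0+6x^k$, where $U_0$ has coefficient vector $\bm u\in\mathcal S$. Then $\norm{U_0}\le2$, $\norm{U}=6$ and $\norm{B_0U}=36$. The part of $B_{m+1}U$ of degree at most $k$ is $-U_0$, so $[x^\ell]ZU=0$ and this block respects the bound $G$. For $1\le t\le m$,
\[
B_tU=36x^k+6U_0+12x^kA_t+2A_tU_0.
\]
The last term has degree less than $2k$ and norm at most $16$. So the coefficient of $x^j$ has absolute value at most $28$ for $j\ne k,2k$, and at most $24$ for $j=2k$. For $j=k$ it equals $36+2f_t(\bm u)\in[20,36]$. Hence $U$ is admissible, and the claim holds.

Let $T$ be the largest multiple of $4$ with $36(T+2)\le H$. Then $T>H/36-6$. For $H\ge10^8$ this gives $H\le36.5\,T$ and
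\[
T\ge H/37>1814400=100wG^2.
\]
So \eqref{eq:par} holds, and Algorithm \ref{algo:embed} returns an instance satisfying \eqref{eq:eps}.

By Theorem \ref{thm:embed}(1), the instance has at most $\abs{\mathcal S}$ solutions, and the minimal polynomial of each yields an element of $\mathcal S$, hence a satisfying assignment. If $\varphi$ is satisfiable, Lemma \ref{lem:sat}(2) gives an admissible $U$ satisfying \eqref{eq:parity}, so a solution exists by Theorem \ref{thm:embed}(2). Uniqueness follows from Lemma \ref{lem:sat}(3).
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix an integer $H\ge10^8$. The problem $\REC$ is NP-complete on instances with height bound $H$ and
\[
\varepsilon\le(40/H)^{2n}.
\]
Unless $\NP=\RP$, no randomized polynomial time algorithm finds the minimal polynomial of the solution, with probability at least $1/2$, on every such instance that has exactly one solution.
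\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reduce} with $d=\max\{k+\ell+1,\lceil5(k+2)\log H\rceil\}$. Since $(40/37)^{10}>2$, we have $(40/37)^{2n}\ge H^{k+2}$. Therefore
\[
(H/37)^{2d-k}=(H/37)^{2n-(k+2)}\ge(H/40)^{2n}.
\]
This is a polynomial time many-one reduction from 3-SAT to the stated instances. The second assertion follows from the same reduction and Theorem \ref{thm:vv}.
\end{proof}

\subsection{The Precision Threshold}

We come to the main theorem. Parts (1) and (2) show that, unless $\NP=\coNP$, the problem $\REC_c$ is NP-complete exactly when $c<2$.

\begin{theorem}\label{thm:main}
Fix a rational number $c>0$.
\begin{enumerate}
\item If $c<2$, then $\REC_c$ is NP-complete. Unless $\NP=\RP$, its solution cannot be recovered in randomized polynomial time, even under the promise that there is exactly one. Both statements hold when $H$ is bounded by a suitable polynomial in $d$, depending on $c$. Both also hold when $H\ge2^{d^2}$.
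\item If $c\ge2$, then $\REC_c$ belongs to $\NP\cap\coNP$.
\item If $c>2$, then $\REC_c$ restricted to $H\ge2^{d^2}$ is solvable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $c'=(c+2)/2$. In Lemma \ref{lem:reduce}, take the least $d\ge k+\ell+1$ with $2d-k\ge c'n$. Take any $H\ge10^8$ with $H^{c'-c}\ge(37n)^2$. Then $(H/37)^{c'}\ge n^2H^c\ge(nH)^c$, so \eqref{eq:eps} implies \eqref{eq:c}. We may choose $H$ polynomial in $d$, or choose $H\ge2^{d^2}$ with $\log H=O(d^2)$. The rest is as in Theorem \ref{thm:fixed}.

In (2) and (3) we may disregard finitely many pairs $(d,H)$, since for these we can test all polynomials.

(2) We must certify that an instance has no solution. Put $\delta=d^2\varepsilon$. If $\abs{\alpha-\bar\alpha}\le\varepsilon$ and $\deg Q\le d$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
\abs{Q(\alpha)-Q(\bar\alpha)}\le\delta\norm{Q}_2.
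\end{equation}
Consider the lattice
\[
\Lambda=\Bigl\{\bigl(q_0,\cdots,q_d,\,Q(\bar\alpha)/\delta\bigr): Q=\sum_{i=0}^dq_ix^i\in\integer[x]\Bigr\}\subset\rational^{n+1}.
\]
We may assume that $C_0$ is an integer. Put $\rho=\lceil\sqrt{2n}\,\rceil H$ and $\rho'=3C_0nH$. Since $\rho\le2\sqrt n\,H$, we have $\rho'\ge C_0\sqrt{n+1}\,\rho$. We allow two kinds of certificate.

The first kind is a certificate accepted by the verifier of Theorem \ref{thm:ar} for $(\Lambda,\rho)$. One exists if $\lambda_1>\rho'$. It excludes a solution, because by \eqref{eq:mvt} the minimal polynomial of a solution gives a nonzero vector of length at most $\sqrt{2n}\,H\le\rho$.

The second kind is a polynomial $Q\ne0$ whose vector has length at most $\rho'$. One exists if $\lambda_1\le\rho'$. For any solution $\alpha$ we then have $\abs{Q(\alpha)}\le2\delta\rho'$ by \eqref{eq:mvt}. If $Q(\alpha)\ne0$, Lemma \ref{lem:gap} and \eqref{eq:c} give
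\[
1\le2d^3\varepsilon\,(\sqrt n\,H\rho')^d\le\frac{2d^3}{(nH)^2}\Bigl(\frac{3C_0}{\sqrt n}\Bigr)^d.
\]
This holds for only finitely many pairs $(d,H)$. For all other pairs, every solution is a root of $Q$. The verifier factors $Q$, and accepts if no primitive irreducible factor of norm at most $H$ has a root in the interval.

(3) We have $(nH)^{cn}\ge n^{(3d+4)/2}H^{2d}\cdot H^{(c-2)n}$. Moreover, $H^{(c-2)n}\ge24d\cdot2^{d^2/2}$ for all but finitely many pairs with $H\ge2^{d^2}$. So we run the algorithm of Theorem \ref{thm:kll} up to its time bound and check its output.
\end{proof}

\subsection{Relaxing the Height Bound}

The preceding reduction uses the exact value of $H$. An algorithm such as PSLQ may return a relation that is longer than the shortest one. We show that allowing this does not make the problem easier than general lattice reduction.

\begin{theorem}\label{thm:svp}
For every rational $0<c<2$ there is an integer $\kappa$ with the following property. Given a basis of a lattice $\Lambda\subset\integer^s$ and positive integers $\beta,\gamma$ in binary, one can compute in polynomial time at most $s$ instances of $\REC_c$, each with $d=\kappa s$, such that:
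\begin{enumerate}
\item the minimal polynomial of any solution of any of them yields, in polynomial time, a nonzero $\bm v\in\Lambda$ with $\norm{\bm v}\le2\gamma\beta$;
\item if some nonzero $\bm v\in\Lambda$ has $\norm{\bm v}\le\beta$, then one of them has a solution of height at most $H/\gamma$, where $H$ is its height bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the basis vectors be the columns of $\bm A\in\integer^{s\times q}$. We build one instance for each choice of the column to be placed first. From a rational left inverse of $\bm A$, compute an integer $J\ge1$ with $\norm{\bm z}\le J\norm{\bm A\bm z}$ for all $\bm z\in\real^q$. Put $k=q+s$, $\Gamma=2\gamma\beta J$ and
\[
\Lambda'=\{(\bm z,J\bm A\bm z):\bm z\in\integer^q\}\subset\integer^k.
\]
Then $\norm{(\bm z,J\bm A\bm z)}=J\norm{\bm A\bm z}$, and $\Lambda'$ is defined in $\integer^k$ by $s$ integer linear equations. So, for $\bm u\in\integer^{k+1}$, the conditions
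\begin{equation}\label{eq:lat}
u_k=2u_0,\qquad(2u_0,u_1,\cdots,u_{k-1})\in\Lambda'
\end{equation}
say that integer linear forms $e_0,\cdots,e_s$ vanish at $\bm u$. Here $e_0=2u_0-u_k$, and the other forms do not involve $u_k$.

Choose an even integer $W>\Gamma\max_j\norm{e_j}_1$, and write
\[
\sum_{j=0}^sW^je_j(\bm u)=\sum_{i=0}^ky_iu_i.
\]
Then $y_k=-1$ and the other $y_i$ are even. If $\norm{\bm u}\le\Gamma$, then $\abs{e_j(\bm u)}<W$ for all $j$, so this sum vanishes exactly when \eqref{eq:lat} holds. Put
\[
V=\sum_{i=0}^ky_ix^{k-i},\qquad w=2\norm{V}_1,\qquad Z=wx+x^{k+2}V,
\]
and let $\ell=2k+2$ and $G=w\Gamma$. Then \eqref{eq:Z} holds and $Z\equiv x^{\ell-k}\pmod2$. Also $\nu(U)=w\norm{U}$ and $[x^\ell]ZU=\sum_iy_iu_i$. Hence $U$ is admissible if and only if $u_0>0$, $\norm{U}\le\Gamma$ and \eqref{eq:lat} holds.

Let $c'=(c+2)/2$ and $\kappa=\max\{9,\lceil4/(2-c')\rceil\}$. As $k\le2s$, the degree $d=\kappa s$ satisfies $d\ge k+\ell+1$ and $2d-k\ge c'n$. Let $T$ be the least power of $2$ with $T\ge100wG^2$ and $T^{c'-c}\ge(2nG)^2$, and let $H=(T+2)G$. Then \eqref{eq:par} holds, and Algorithm \ref{algo:embed} runs in polynomial time. Its output is an instance of $\REC_c$, since
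\[
\varepsilon\le T^{-c'n}\le(2nGT)^{-cn}\le(nH)^{-cn}.
\]

By Theorem \ref{thm:embed}(1), a solution yields an admissible $U$. By \eqref{eq:lat} this gives a nonzero vector of $\Lambda'$ of norm at most $\Gamma$, and so a nonzero vector of $\Lambda$ of norm at most $2\gamma\beta$. This proves (1).

For (2), let $\bm A\bm z$ be a shortest nonzero vector of $\Lambda$ in the maximum norm. Some coordinate of $\bm z$ is odd. Take the instance in which that coordinate comes first, and choose the sign of $\bm z$ to make it positive. Write $(\bm z,J\bm A\bm z)=(b_0,\cdots,b_{k-1})$ and put
\[
U=b_0+2b_1x+\cdots+2b_{k-1}x^{k-1}+2b_0x^k.
\]
This polynomial is admissible, it satisfies \eqref{eq:parity}, and $\nu(U)\le2wJ\beta=G/\gamma$. By Theorem \ref{thm:embed}(2), $\alpha_U$ is a solution of height at most $H/\gamma$.
\end{proof}

\begin{corollary}\label{cor:approx}
Fix a rational $0<c<2$. Consider the task of finding the minimal polynomial of some solution of an instance of $\REC_c$, under the promise that there is a solution of height at most $H/\gamma(d)$.
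\begin{enumerate}
\item For some $a'>0$, the task is NP-hard for $\gamma(d)=\lceil d^{a'/\log\log d}\rceil$.
\item Let $0<\eta<1$ be rational. A polynomial time algorithm for $\gamma(d)=2^{\lceil d^{1-\eta}\rceil}$ would find, in polynomial time, a nonzero vector within a factor $2^{O(s^{1-\eta})}$ of the shortest in every lattice in $\integer^s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:svp} with $\gamma=\gamma(\kappa s)$ and $\beta=1,2,4,\cdots$, up to twice the norm of a basis vector. Attempt the task on each instance, and discard the answers that are not valid. The shortest vector obtained is within a factor $4\gamma(\kappa s)$ of the minimum. This gives (2). With Theorem \ref{thm:dinur} it gives (1).
\end{proof}

\subsection{Some Remarks}

The failure of Bailey's estimate in Theorems \ref{thm:fixed} and \ref{thm:main} is computational. On the instances that come from uniquely satisfiable formulas, the data single out one algebraic number, and exhaustive search would find it. These are worst-case statements, and they do not say how PSLQ behaves on a typical input.

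The difficulty also does not depend on asking for a nearby root instead of a small residual. In the construction of Theorem \ref{thm:svp}, take any nonzero $\bm m\in\integer^n$ with
\[
\norm{\bm m}\le H,\qquad\abs{\langle(1,\xi,\cdots,\xi^d),\bm m\rangle}\le\theta/2.
\]
By Lemma \ref{lem:rigid} it yields a nonzero $U$ with $\norm{U}\le\Gamma$ that satisfies \eqref{eq:lat}, and hence a nonzero lattice vector of norm at most $2\gamma\beta$. By \eqref{eq:val}, such an $\bm m$ exists in case (2) of that theorem. The error control of \cite{FCW} bounds the residual under the hypothesis that the returned vector is short. We see that achieving both a prescribed norm and a prescribed residual is NP-hard, already for the powers of one number.

\subsection{An Example}

The smallest case of the construction can be checked by hand.

\begin{example}
Let $k=1$, $\ell=2$, $Z=-x+2x^2$, $w=3$ and $G=2$. The condition $[x^2]ZU=0$ reads $u_1=2u_0$. So the only admissible polynomial is $U=1+2x$, with $S_U=-x$. Take $T=1200$, $H=2404$ and $d=20$. Then
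\[
\begin{split}
\Phi&=(1-1200x)(1-x^{19}+2x^{20})-x^{19},\\
P_U&=1-1198x-2400x^2-2x^{19}+1198x^{20},
\end{split}
\]
and \eqref{eq:id} becomes $P_U=(1+2x)\Phi-4x^{21}(1-1200x)$. By Theorem \ref{thm:embed}, the root of $P_U$ near $1/1200$ is the only solution. Here $\varepsilon=1200^{-39}/24040$, which is about $124$ decimal digits of precision. Bailey's estimate for these $d$ and $H$ is about $71$ digits.
\end{example}

\section{Discussion and Conclusion}

We have shown that the digits of one real number can encode a Boolean formula or an arbitrary lattice, in such a way that the nearby algebraic numbers of bounded degree and height reveal a satisfying assignment or a short vector. Recognizing algebraic numbers is therefore NP-complete, and it remains so with $cn\log(nH)$ bits for every $c<2$. At $c=2$ the gap bound takes effect and places the problem in $\NP\cap\coNP$.

Two questions are not settled here. The first concerns $c\ge2$ and small heights, where the term $d^2/2$ in Theorem \ref{thm:kll} dominates. We do not know whether $O(d\log(dH))$ bits always suffice for recovery in polynomial time. Theorem \ref{thm:main}(2) shows that a negative answer cannot come from NP-hardness of $\REC_c$ unless $\NP=\coNP$. The second is how far the constant $10^8$ in Theorem \ref{thm:fixed} can be lowered. We have not optimized it, but our method needs $T$ to be much larger than $G$, so the case $H=1$ would need a different construction.

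\begin{thebibliography}{99}

\bibitem{AR} D.~Aharonov and O.~Regev, \emph{Lattice problems in NP $\cap$ coNP}, J. ACM \textbf{52} (2005), 749--765.

\bibitem{Bailey} D.~H. Bailey, \emph{Integer relation detection}, Comput. Sci. Eng. \textbf{2} (2000), no.~1, 24--28.

\bibitem{BBKL} D.~H. Bailey, J.~M. Borwein, J.~S. Kimberley, and W.~Ladd, \emph{Computer discovery and analysis of large Poisson polynomials}, Exp. Math. \textbf{26} (2017), 349--363.

\bibitem{BCC} E.~Balas, S.~Ceria, and G.~Cornu\'ejols, \emph{A lift-and-project cutting plane algorithm for mixed 0--1 programs}, Math. Programming \textbf{58} (1993), 295--324.

\bibitem{Bombieri} E.~Bombieri, \emph{On the Thue--Siegel--Dyson theorem}, Acta Math. \textbf{148} (1982), 255--296.

\bibitem{BM} Y.~Bugeaud and M.~Mignotte, \emph{Polynomial root separation}, Int. J. Number Theory \textbf{6} (2010), 587--602.

\bibitem{Dinur} I.~Dinur, \emph{Approximating $\mathrm{SVP}_\infty$ to within almost-polynomial factors is NP-hard}, Theoret. Comput. Sci. \textbf{285} (2002), 55--71.

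\bibitem{vEB} P.~van Emde Boas, \emph{Another NP-complete partition problem and the complexity of computing short vectors in a lattice}, Report 81-04, University of Amsterdam, 1981.

\bibitem{FCW} Y.~Feng, J.~Chen, and W.~Wu, \emph{The PSLQ algorithm for empirical data}, Math. Comp. \textbf{88} (2019), 1479--1501; arXiv:1707.05037.

\bibitem{FBA} H.~R.~P. Ferguson, D.~H. Bailey, and S.~Arno, \emph{Analysis of PSLQ, an integer relation finding algorithm}, Math. Comp. \textbf{68} (1999), 351--369.

\bibitem{Frougny} C.~Frougny, \emph{Representations of numbers and finite automata}, Math. Systems Theory \textbf{25} (1992), 37--60.

\bibitem{HJLS} J.~H{\aa}stad, B.~Just, J.~C. Lagarias, and C.~P. Schnorr, \emph{Polynomial time algorithms for finding integer relations among real numbers}, SIAM J. Comput. \textbf{18} (1989), 859--881.

\bibitem{KLL} R.~Kannan, A.~K. Lenstra, and L.~Lov\'asz, \emph{Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers}, Math. Comp. \textbf{50} (1988), 235--250.

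\bibitem{Lagarias} J.~C. Lagarias, \emph{The computational complexity of simultaneous Diophantine approximation problems}, SIAM J. Comput. \textbf{14} (1985), 196--209.

\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz, \emph{Factoring polynomials with rational coefficients}, Math. Ann. \textbf{261} (1982), 515--534.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver, \emph{Cones of matrices and set-functions and 0--1 optimization}, SIAM J. Optim. \textbf{1} (1991), 166--190.

\bibitem{Martin} D.~E. Martin, \emph{NP-hardness of ideal lattice problems}, preprint, 2026, arXiv:2609.15813.

\bibitem{PS} M.~R. Przyby{\l}ek and P.~Siedlecki, \emph{Information-based complexity vs computational complexity in phaseless polynomial interpolation}, preprint, 2026, arXiv:2603.21008.

\bibitem{QFCZ} X.~Qin, Y.~Feng, J.~Chen, and J.~Zhang, \emph{A complete algorithm to find exact minimal polynomial by approximations}, 2010, arXiv:1001.0649.

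\bibitem{RS} C.~R\"ossner and J.-P. Seifert, \emph{On the hardness of approximating shortest integer relations among rational numbers}, Theoret. Comput. Sci. \textbf{209} (1998), 287--297.

\bibitem{VV} L.~G. Valiant and V.~V. Vazirani, \emph{NP is as easy as detecting unique solutions}, Theoret. Comput. Sci. \textbf{47} (1986), 85--93.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:sat}}\label{app:sat}

We may assume that $\varphi$ has at least one variable. A clause is a set of at most three literals. An assignment is a map $\sigma$ from the literals to $\{0,1\}$ with $\sigma(\lambda)+\sigma(\neg\lambda)=1$.

The unknowns $u_1,\cdots,u_{k-1}$ are $X_\lambda$ and $Y_{\mu,\lambda}$, where $\lambda$ and $\mu$ range over all literals. For all $\lambda,\mu$ and every clause $\mathcal C$, we impose
\begin{align*}
X_\lambda+X_{\neg\lambda}&=2u_0, & Y_{\mu,\lambda}&\ge0,\\
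Y_{\mu,\lambda}+Y_{\neg\mu,\lambda}&=X_\lambda, & Y_{\lambda,\lambda}&=X_\lambda,\\
Y_{\mu,\lambda}+Y_{\mu,\neg\lambda}&=X_\mu, & \sum_{\mu\in\mathcal C}Y_{\mu,\lambda}&\ge X_\lambda.
\end{align*}
We write each equation as two inequalities. The resulting forms $f_t$ satisfy the stated bounds on their coefficients. When $u_0=1$, the constraints give $0\le Y_{\mu,\lambda}\le X_\lambda\le2$, so $\mathcal S\subset\{0,1,2\}^k$.

A satisfying assignment $\sigma$ gives the element of $\mathcal S$ defined by
\begin{equation}\label{eq:even}
X_\lambda=2\sigma(\lambda),\qquad Y_{\mu,\lambda}=2\sigma(\mu)\sigma(\lambda).
\end{equation}
This proves (2). Now take any element of $\mathcal S$.

\emph{Case 1: $X_\lambda=1$ for some $\lambda$.} Then $\mu\mapsto Y_{\mu,\lambda}$ is an assignment. It satisfies every clause and makes $\lambda$ true. Since $X_{\neg\lambda}=1$ as well, $\mu\mapsto Y_{\mu,\neg\lambda}$ is a satisfying assignment that makes $\lambda$ false. So $\varphi$ has at least two satisfying assignments.

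\emph{Case 2: every $X_\lambda$ is $0$ or $2$.} Then $\sigma(\lambda)=X_\lambda/2$ is an assignment. If $X_\lambda=0$, then $Y_{\mu,\lambda}=0$ for all $\mu$. If $X_\lambda=2$, then $Y_{\mu,\neg\lambda}=0$, and so $Y_{\mu,\lambda}=X_\mu$ for all $\mu$. Thus \eqref{eq:even} holds. The clause inequalities for any $\lambda$ with $X_\lambda=2$ show that $\sigma$ satisfies $\varphi$.

In both cases we read off a satisfying assignment, which proves (1). If $\varphi$ has exactly one satisfying assignment, Case 1 cannot occur, and \eqref{eq:even} determines the element of $\mathcal S$. This proves (3). \qed

\end{document}
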